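# Mixing times of the uni-modular ensemble and of magnetic fluxes on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uni-modular ensemble of $N\times N$ Hermitian matrices is the equilibrium of a Brownian motion of the phases of the matrix elements. We ask how long this motion needs to reach equilibrium in total variation. The phases need a time $\log N$, whereas the gauge-invariant fluxes and (from the worst initial matrix) the spectrum need $\frac12\log N$. We compute the three limit profiles. We then place the phases on the edges of an arbitrary finite connected simple graph of finite girth $g$. We prove that the fluxes mix at time $s_*+\mathcal O(g^{-1}\log g)$, where $s_*$ solves $\sum_C e^{-2s|C|}=1$, the sum runs over oriented cycles, and the implied constant depends only on the precision. For graphs of minimum degree at least three, it follows that cutoff occurs exactly when $gs_*\to\infty$, and that it occurs at $s_*$.

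## 1. Introduction

This work concerns the approach to equilibrium in the uni-modular ensemble (UME). The UME consists of the $N\times N$ Hermitian matrices $\mathcal M$ with elements
$$M_{uv}=(1-\delta_{uv})e^{i\phi_{uv}},\qquad \phi_{uv}=-\phi_{vu},\tag{1}$$
where the phases $\Phi=\{\phi_{uv}\}_{u<v}$ are independent and uniform. Joyner, Smilansky and Weidenmüller [1], following Dyson [2], realised the UME as the stationary state of the diffusion
$$\frac{\partial P(\Phi;s)}{\partial s}=\sum_{u<v}\frac{\partial^2P(\Phi;s)}{\partial\phi_{uv}^2}.\tag{2}$$
They ran this motion in equilibrium in order to study fluctuations of traces. In their conclusions they observed that the spectrum sees only the magnetic fluxes through the cycles of the complete graph, a fact which they left unused. The two ideas together raise a question. *How long does the motion take to turn a given matrix into a sample of the UME, and does gauge invariance shorten this time?*

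We show that gauge invariance halves the time. The question also makes sense when the phases live on the edges of any finite graph, and our main result (Theorem 3) answers it for the fluxes in that generality. Put
$$Z(s)=\sum_Ce^{-2s|C|},\qquad Z(s_*)=1,\tag{3}$$
where $C$ runs over the oriented self-avoiding cycles and $|C|$ is the length. Then the mixing time of the fluxes is $s_*+\mathcal O(g^{-1}\log g)$, where $g$ is the length of a shortest cycle. In particular it is always $s_*+\mathcal O(1)$. No assumption is made on degrees, symmetry or expansion.

The rest of this section reviews related work and states the result for the UME. In Section 2 we use flows and non-backtracking walks to obtain limit profiles, for the UME and for a class of other graphs. Section 3 treats arbitrary graphs.

### 1.1 Mixing on tori and detection in random matrices

Mixing is said to exhibit *cutoff* if the distance to equilibrium falls from near one to near zero in a time negligible compared with the mixing time. For Dyson's original motion, cutoff was proved by Boursier, Chafaï and Labbé [3].

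The fluxes perform a Brownian motion on a flat torus with spectral gap $g$, so a general theorem of Salez [4] applies. It bounds the width of the transition by $\mathcal O(1/g+\sqrt{s_{\rm mix}/g})$, but does not say where the transition takes place. Saloff-Coste asked how the total-variation mixing time of a flat torus compares with its $L^2$ mixing time. By work of Dadush and Regev [5] and of Regev and Stephens-Davidowitz [6], the two agree up to a power of the logarithm of the dimension. For random lattices the $L^2$ bound loses a constant factor [7]. Theorem 3 shows that for the torus of a graph the two times differ only by an *additive* $\mathcal O(g^{-1}\log g)$, which also bounds the width of the transition.

The problem can equally be read as a detection problem in angular synchronisation [8]. One must distinguish uniform phases from phases $\theta_u-\theta_v+\text{noise}$, with uniformly distributed unknown $\theta$ and Gaussian noise of variance $2s$. Perry, Wein, Bandeira and Moitra [9] studied thresholds for related models on the complete graph. For spiked Wigner matrices, El Alaoui, Krzakala and Jordan [10] found an error-function formula for the total-variation distance, and Chung and Lee [11] attained it with linear spectral statistics. Theorem 1(ii) is the analogue of these results for (2). Its proof combines the counting of non-backtracking walks [1, 12] with the idea of small subgraph conditioning [13].

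For general graphs, comparison with percolation gives one-sided bounds on the recovery of $\theta$ [14]. We do not know of an earlier determination of the detection threshold on every graph. Our tests average over many paths, an idea used on grids by Abbe, Massoulié, Montanari, Sly and Srivastava [15]. The new step is an extremal principle which finds a suitable family of cycles or paths in an arbitrary graph.

### 1.2 Mixing of the UME

A gauge transformation replaces $\phi_{uv}$ by $\phi_{uv}+\theta_u-\theta_v$, and by *the fluxes* we mean the gauge class of $\Phi$. Let $d^{\rm ph}(s)$, $d(s)$ and $d^{\rm sp}(s)$ be the total-variation distances from equilibrium at time $s$ of the phases, the fluxes and the full spectrum, each maximised over the initial condition. Clearly $d^{\rm sp}\le d\le d^{\rm ph}$.

**Theorem 1.** *For the UME, with $t\in\mathbb R$ fixed and $N\to\infty$:*

*(i) $d^{\rm ph}(\log N+t)\to\operatorname{erf}(e^{-t}/\sqrt8)$.*

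*(ii) Both $d(\frac12\log N+t)$ and $d^{\rm sp}(\frac12\log N+t)$ converge to*
$$\operatorname{erf}\sqrt{\tfrac18\Big(-\log(1-e^{-2t})-e^{-2t}-\tfrac12e^{-4t}\Big)}\tag{4}$$
*if $t>0$, and to $1$ if $t\le0$.*

Thus, in the worst case, the $N$ eigenvalues are asymptotically as far from equilibrium as all $(N-1)(N-2)/2$ independent fluxes together.

## 2. Graph-theoretical approach

### 2.1 Background and definitions

Throughout, $G=(V,E)$ is a finite connected simple graph containing a cycle, and $g$ is its girth. Paths and cycles are self-avoiding. Cycles are oriented and have no base point, so every geometric cycle is counted twice. We write $c_n$ for the number of cycles of length $n$, and $p_n(u,v)$ for the number of paths of length $n$ from $u$ to $v$. Since $Z(0)\ge2$, equation (3) has a unique root $s_*>0$.

Each edge carries a phase, and the phases diffuse independently as in (2). Angular brackets denote the average over uniform phases. We write $\mathbb P_s$ and $\mathbb E_s$ for the law and expectation at time $s$, started from $\Phi=0$. By translation invariance, $d(s)$ and $d^{\rm ph}(s)$ may be computed from this initial condition. They are non-increasing in $s$.

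Once reference orientations are fixed, a walk $\gamma$ defines a vector in $\mathbb Z^E$ and a total phase $\Phi_\gamma=\gamma\cdot\Phi$. For $f\in\mathbb Z^E$,
$$\langle e^{if\cdot\Phi}\rangle=\delta_{f,0},\qquad \mathbb E_se^{if\cdot\Phi}=e^{-s\|f\|^2}.\tag{5}$$
The character $e^{if\cdot\Phi}$ is gauge invariant exactly when $f$ belongs to the lattice $\Lambda$ of integer flows, meaning that it has zero divergence at every vertex. The density of the fluxes at time $s$ and their distance from equilibrium are therefore
$$L_s=\sum_{f\in\Lambda}e^{-s\|f\|^2}e^{if\cdot\Phi},\qquad d(s)=\tfrac12\langle|L_s-1|\rangle.\tag{6}$$

The magnetic Hashimoto matrix $\mathcal Y(\Phi)$ is indexed by directed edges. Its $(e',e)$ element is $e^{i\phi_{e'}}$ if $e'$ follows $e$ without reversing it, and zero otherwise. Hence $\operatorname{Tr}\mathcal Y^n=\sum_\omega e^{i\Phi_\omega}$, summed over the $n$-periodic non-backtracking walks $\omega$. For a general graph we define $d^{\rm sp}$ through the spectrum of $\mathcal Y$. If $G$ is $(q+1)$-regular, with magnetic adjacency matrix $\mathcal M$, the magnetic Bass identity [16] reads
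$$\det(\xi-\mathcal Y)=(\xi^2-1)^{|E|-|V|}\det(\xi^2+q-\xi\mathcal M).$$
The spectra of $\mathcal Y$ and $\mathcal M$ then determine each other, so the definition agrees with that of Section 1.2.

### 2.2 Mean square of the density

**Lemma 1.** *If $e^{-2sg}\le\frac12$, and in particular if $s\ge s_*$, then*
$$1+Z(s)\le\langle L_s^2\rangle\le e^{Z(s)}.\tag{7}$$

*Proof.* With $x=e^{-2s}$ we have $\langle L_s^2\rangle=\sum_{f\in\Lambda}x^{\|f\|^2}$. Keeping only the zero flow and the cycles gives the lower bound.

For the upper bound, choose one orientation of each geometric cycle. Repeatedly removing cycles that follow the direction of a flow $f$ gives a decomposition $f=\sum_Cn_CC$ without cancellations, that is, with $|f_e|=\sum_{C\ni e}|n_C|$. It follows that $\|f\|^2\ge\sum_Cn_C^2|C|$. The integers $n_C$ determine $f$, so
$$\langle L_s^2\rangle\le\prod_C\sum_{n\in\mathbb Z}x^{n^2|C|},$$
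the product being over geometric cycles. It remains to use
$$\sum_{n\in\mathbb Z}r^{n^2}\le1+2r+\frac{2r^4}{1-r}\le1+2r+2r^2\le e^{2r},\qquad0\le r\le\tfrac12.\tag{8}$$
Finally, $s\ge s_*$ implies $2x^g\le Z(s)\le1$. ∎

### 2.3 Traces and the limit profile

**Theorem 2.** *Consider a sequence of graphs with maximum degrees $\Delta$, and times $s\to\infty$, and put $x=e^{-2s}$. Suppose that $x\Delta$ is bounded, that $c_nx^n\to a_n<\infty$ for every $n$, and that $Z(s)\to a:=\sum_na_n\in[0,\infty]$. Then $d(s)$ and $d^{\rm sp}(s)$ both converge to $\operatorname{erf}\sqrt{a/8}$.*

The proof rests on two lemmas.

**Lemma 2.** *Under these assumptions the real variables $T_n=n^{-1}x^{n/2}\operatorname{Tr}\mathcal Y^n$, $n\ge3$, converge jointly to independent Gaussians with variances $a_n$. The limiting means are $0$ in equilibrium and $a_n$ under $\mathbb P_s$.*

*Proof.* Expand the joint cumulant of $T_{n_1},\dots,T_{n_k}$ as a sum over walks $\omega_1,\dots,\omega_k$, and let $H$ be the subgraph which they cover. By independence only connected $H$ contribute. The size of $H$ and the number of tuples covering a given $H$ are bounded.

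Every traversal of an edge carries a factor $x^{1/2}$ from the normalisation. An edge traversed only once in total carries a further factor in each term of the cumulant. By (5) that factor is $x^{1/2}$ under $\mathbb P_s$ and zero in equilibrium. So $H$ contributes $\mathcal O(x^{|E(H)|})$.

As the walks do not backtrack, $H$ has minimum degree at least two. It therefore contains a cycle, say of length $n$. There are $\mathcal O(c_n\Delta^{\nu-n})$ such subgraphs with $\nu$ vertices. Those with more than $\nu$ edges contribute $\mathcal O(c_nx^n(x\Delta)^{\nu-n}x)\to0$.

In the remaining case $H$ is a cycle of length $n$, and $\omega_j$ winds $m_j\neq0$ times around it. If $\sum|m_j|\ge3$, the total contribution is $\mathcal O(c_nx^{3n/2})\to0$. If $\sum|m_j|=2$ and both windings have the same direction, the cumulant of the phase factors tends to zero by (5), so the contribution is $o(c_nx^n)$. Two configurations survive. A single winding gives the mean, which is $c_nx^n$ under $\mathbb P_s$ and zero in equilibrium. Two opposite windings give the variance $c_nx^n(1+o(1))$. All cumulants thus converge to those of the stated Gaussians. ∎

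**Lemma 3.** *Consider a sequence of probability densities $L$ with respect to equilibrium. Let $S$ be statistics converging in law to $\mathcal N(0,b)$ in equilibrium and to $\mathcal N(b,b)$ under $L$. Then the total-variation distance between the two laws of $S$ has lower limit at least $\operatorname{erf}\sqrt{b/8}$. If also $\limsup\langle L^2\rangle\le e^a<\infty$, then*
$$\limsup\tfrac12\langle|L-1|\rangle\le\operatorname{erf}\sqrt{b/8}+\tfrac12\sqrt{e^a-e^b}.$$

*Proof.* The first claim is trivial for $b=0$, and otherwise follows from the event $\{S>b/2\}$.

For the second, let $\xi\sim\mathcal N(0,b)$ and $F(r)=\min(e^{r-b/2},B)$. Then
$$\limsup\langle(L-F(S))^2\rangle\le e^a-2\mathbb EF(\xi+b)+\mathbb EF(\xi)^2,$$
and the right-hand side tends to $e^a-e^b$ as $B\to\infty$. Moreover $\frac12\langle|F(S)-1|\rangle\to\frac12\mathbb E|F(\xi)-1|$. As $B\to\infty$, this tends to the distance between $\mathcal N(0,b)$ and $\mathcal N(b,b)$, which is $\operatorname{erf}\sqrt{b/8}$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

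*Proof of Theorem 2.* The statistic $S=\sum_{n=3}^RT_n$ is a function of the spectrum. By Lemma 2, Lemma 3 applies with $b=\sum_{n\le R}a_n$. Letting $R\to\infty$ gives $\liminf d^{\rm sp}\ge\operatorname{erf}\sqrt{a/8}$, which settles the case $a=\infty$. For $a<\infty$, Lemma 1 gives $\limsup\langle L_s^2\rangle\le e^a$. Hence $\limsup d\le\operatorname{erf}\sqrt{a/8}$. ∎

*Proof of Theorem 1.* For the complete graph, $c_n=N!/(n(N-n)!)\le N^n/n$. At $s=\frac12\log N+t$ the hypotheses of Theorem 2 hold with $a_n=e^{-2nt}/n$ for $n\ge3$, by dominated convergence if $t>0$ and by Fatou's lemma if $t\le0$. This proves (ii).

For (i), take $s=\log N+t$ and $S=2e^{-s}\sum_{u<v}\cos\phi_{uv}$. The summands are independent and uniformly small, so the central limit theorem gives the hypothesis of Lemma 3 with $b=e^{-2t}$. By (8), the density of the phases has mean square at most $\exp(N^2e^{-2s})=e^b$. Lemma 3 with $a=b$ gives the result. ∎

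Theorem 2 also covers triangle-free graphs with $|V|\to\infty$, $c_4\ge|V|$ and $\Delta=|V|^{o(1)}$, such as hypercubes and large discrete tori of fixed dimension at least two. Indeed $c_n\le|V|\Delta^n$, so only squares contribute at $s=\frac18\log c_4+t$. The profile is then $\operatorname{erf}(e^{-4t}/\sqrt8)$.

## 3. Brownian motion on an arbitrary graph

On a general graph, the cycles which dominate $Z(s)$ can be long and can overlap heavily, so the counting in Section 2.3 is not available. Nevertheless $Z(s)$ still locates the mixing time
$$s_{\rm mix}(\varepsilon)=\inf\{s\ge0:d(s)\le\varepsilon\}.$$

**Theorem 3.** *There is an absolute constant $K$ such that, for every finite connected simple graph of girth $g<\infty$ and every $0<\varepsilon\le\frac12$,*
$$s_*-\frac{K\log(g/\varepsilon)}{g}\le s_{\rm mix}(1-\varepsilon)\le s_{\rm mix}(\varepsilon)\le s_*+\frac{\log(1/\varepsilon)}{g}.\tag{9}$$

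By Lemma 1, the time at which $\langle(L_s-1)^2\rangle^{1/2}$ falls to $\varepsilon$ lies between $s_*$ and $s_*+g^{-1}\log(2/\varepsilon)$. So (9) includes the comparison with the $L^2$ mixing time announced in Section 1.1. For bounded girth the transition has width $\mathcal O(1)$, and Theorem 1 shows that this order cannot be improved.

**Corollary.** *A sequence of such graphs with minimum degree at least three exhibits cutoff for the fluxes if and only if $gs_*\to\infty$. In that case, for fixed $\varepsilon\in(0,1)$,*
$$s_{\rm mix}(\varepsilon)=s_*\Big(1+\mathcal O\Big(\frac{\log(gs_*)}{gs_*}\Big)\Big).$$

*Proof of the Corollary.* The lattice $\Lambda$ has rank $\beta=|E|-|V|+1\ge\max(3,|E|/3)$. Its squared covolume equals the number of spanning trees [17], which is at most $2^{|E|}\le8^\beta$. Poisson summation and Lemma 1 give
$$e\ge\langle L_{s_*}^2\rangle\ge(\pi/16s_*)^{\beta/2},$$
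and hence $s_*\ge1/10$. Thus $\log g\le\log(10gs_*)$, and (9) gives the stated asymptotics when $gs_*\to\infty$.

Conversely, testing with $\cos\Phi_C$ for a shortest cycle gives $d(s)\ge\frac12e^{-gs}$. So $g\,s_{\rm mix}(\varepsilon)\ge\log(1/2\varepsilon)$, while $g\,s_{\rm mix}(\frac12)\le gs_*+\log2$. This excludes cutoff if $gs_*$ is bounded along a subsequence. ∎

*Proof of Theorem 3.* For $t\ge0$ we have $Z(s_*+t)\le e^{-2gt}$. By (6) and (7),
$$d(s_*+t)\le\tfrac12\sqrt{e^{Z(s_*+t)}-1}\le e^{-gt},$$
which is the upper bound.

For the lower bound, let $D$ be a parameter exceeding a sufficiently large absolute constant. From now on all constants implied by $\mathcal O$ are absolute. Let $y\in(0,1)$ be the largest number such that
$$c_my^m\le(Dm)^{-8}\quad\text{for all }m\ge g,\tag{10}$$
$$p_m(u,v)y^m\le(Dm)^{-20}\quad\text{for all }m\ge g/2\text{ and all }u,v.\tag{11}$$
Only finitely many of these conditions are non-trivial, so *at least one of them is an equality*. Summing (10) gives $\sum_mc_my^m<1$, so $y<e^{-2s_*}$.

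Define $z$ and $s$ by
$$z=(Dg)^{-10^5/g},\qquad e^{-2s}=y/z.\tag{12}$$
Then $s\ge s_*-10^5\log(Dg)/(2g)$.

Suppose that $s>0$. In Sections 3.2 and 3.3, which treat equality in (10) and in (11) respectively, we construct a gauge-invariant function $S\ge0$ with
$$\langle S\rangle=\mathcal O(1/D),\qquad\mathbb P_s(S<\tfrac12)=\mathcal O(1/D).\tag{13}$$
The event $\{S\ge\frac12\}$ then shows that $d(s)\ge1-\mathcal O(1/D)$. Taking $D$ to be a large absolute multiple of $1/\varepsilon$ gives $s_{\rm mix}(1-\varepsilon)\ge s$. The same inequality is trivial if $s\le0$. The lower bound in (9) follows. ∎

### 3.1 Weights, ears and the variance

We assume $s>0$, that is, $y<z$. A set $F$ of edges is given the weight $w(F)=y^{|F|}$.

Call a path *short* if its length is less than $g/2$. Two vertices are joined by at most one short path. Since $\log(Dr)/r$ decreases for $r\ge1$, comparing $r=g$ with $r=100m$ gives
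$$z^m\le(Dm)^{-1000}\qquad(m\ge g/100).\tag{14}$$
Together with (11) and $y<z$, these two facts imply
$$p_m(u,v)y^m\le\begin{cases}(Dm)^{-20},&m\ge g/100,\\ (g/m)^{20},&m\ge1,\end{cases}\qquad\sum_{m\ge0}p_m(u,v)y^m\le2.\tag{15}$$
From (10)–(12) we also obtain
$$\sum_C|C|^2w(C)\le(Dg)^{-5},\qquad\sum_{m\ge g/2}m^2p_m(u,v)y^m=\mathcal O((Dg)^{-5}),\qquad\frac1{1-z}\le2g.\tag{16}$$

Let $\gamma$ be a path or a cycle. An *ear* of $\gamma$ is an unoriented path with two distinct ends on $\gamma$, which has no other vertex and no edge in common with $\gamma$. Let $h(\gamma)$ be the total weight of all ears of $\gamma$. The sets of $k$ ears, each set weighted by the product of the weights of its members, have total weight at most $h(\gamma)^k/k!$.

Suppose that $\gamma,\gamma'$ are two paths from $u$ to $v$, or two cycles sharing an edge. Cutting $\gamma'$ at the vertices of $\gamma$ splits the edge set $\gamma'\setminus\gamma$ into ears of $\gamma$. The ends of these ears fix the parity of every vertex degree in the set $\gamma\cap\gamma'$ of common (unoriented) edges. This has two consequences:

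- For paths, $\gamma$ and the ends of the ears determine $\gamma\cap\gamma'$. Hence $\gamma$ and the ears determine $\gamma'$.
- For cycles, $\gamma$ and the ears leave at most two choices for $\gamma\cap\gamma'$. Hence there are at most four choices for the oriented cycle $\gamma'$.

Now let $\mathcal G$ be a family of cycles, or of paths from $u$ to $v$, all of length $n$, and let $W=|\mathcal G|y^n$ be its weight. To each $\gamma\in\mathcal G$ we shall attach a *core* $\gamma^\circ$, which is a subset of its directed edges. Put
$$X=\frac1{|\mathcal G|}\sum_{\gamma\in\mathcal G}\exp\{s|\gamma^\circ|+i\Phi_{\gamma^\circ}\}.\tag{17}$$
By (5) each exponential has mean one under $\mathbb P_s$, and two of them have covariance $e^{2s\,\gamma^\circ\cdot\gamma'^\circ}-1$. Therefore
$$\mathbb E_s|X-1|^2\le\sum_{\gamma^\circ\cap\gamma'^\circ\neq\emptyset}J(\gamma,\gamma'),\tag{18}$$
where, with $\ell=|\gamma\cap\gamma'|$,
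$$J(\gamma,\gamma')=\frac{(z/y)^\ell}{|\mathcal G|^2}=\frac{w(\gamma'\setminus\gamma)\,z^\ell}{|\mathcal G|\,W}=\frac{w(\gamma\cup\gamma')\,z^\ell}{W^2}.\tag{19}$$

### 3.2 The cycle case

Suppose that $c_ny^n=(Dn)^{-8}$. We first show that a typical cycle of length $n$ has ears of very small total weight.

The ends of an ear $Q$ cut such a cycle $\gamma$ into arcs $R$ and $R'$, labelled so that $|R'|\ge n/2$. Let $C=Q\cup R$, oriented along $R$. The pair $(\gamma,Q)$ is determined by $C$, the ordered pair of ends of $R$, and the path $R'$. The first two of these fix the ends and the length of $R'$. Since $w(\gamma)w(Q)=w(C)w(R')$, equations (11) and (16) give
$$y^n\sum_{|\gamma|=n}h(\gamma)\le(Dn/2)^{-20}\sum_C|C|^2w(C)=\mathcal O((Dn)^{-20}).$$
The mean of $h$ over the cycles of length $n$ is thus $\mathcal O((Dn)^{-12})$. Let $\mathcal G$ consist of those for which $h$ is at most twice this mean. Then $W\ge\frac12(Dn)^{-8}$.

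Take $\gamma^\circ=\gamma$. A cycle $\gamma'$ sharing an edge with $\gamma$ either coincides with it up to orientation, or contains at least one ear. The second form of (19), together with (14), yields
$$\mathbb E_s|X-1|^2\le\frac1W\max_{\gamma\in\mathcal G}\Big(2z^n+4(e^{h(\gamma)}-1)\Big)=\mathcal O((Dn)^{-4}).$$
In equilibrium the terms of (17) are orthogonal, so
$$\langle|X|^2\rangle=e^{2sn}/|\mathcal G|=z^n/W\le D^{-2}.$$
Thus $S=|X|$ satisfies (13).

### 3.3 The path case

Suppose now that $p_n(u,v)y^n=W_0:=(Dn)^{-20}$ for some $n\ge g/2$. Many of these paths may begin or end in the same way, and the noise on such common parts does not average out. We show that the other overlaps are negligible, and we remove the common beginnings and endings through the choice of cores.

**Choice of the family.** If there is a short path from $u$ to $v$, then each of our paths omits one of its edges. Some edge is therefore omitted by at least a fraction $1/g$ of them, and we delete that edge from the graph. All the bounds of Section 3.1 persist, with the same $g$. In either case, every path from $u$ to $v$ now has length at least $g/2$, and those of length $n$ have total weight at least $W_0/g$. Ears are taken in this graph.

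The ends of an ear $Q$ cut such a path $\gamma$ of length $n$ into consecutive pieces $\gamma_-,R,\gamma_+$. We estimate $\sum_{\gamma,Q} w(\gamma)w(Q)$ in two parts.

If $|R|\ge n/3$, we specify the path $\gamma_-Q\gamma_+$ from $u$ to $v$, then the two ends of $Q$ on it, and then $R$, whose length is by now fixed. By (15) and (16), these terms sum to $\mathcal O((Dg)^{-5}W_0)$.

Otherwise the longer of $\gamma_\pm$ has length at least $n/3$. We specify the cycle $Q\cup R$ and the two ends of $R$ on it, then the shorter of $\gamma_\pm$, and finally the longer one, whose length is by now fixed. Again (15) and (16) give $\mathcal O((Dg)^{-5}W_0)$.

The mean of $h$ over our paths is therefore $\mathcal O(g(Dg)^{-5})$. Let $\mathcal G$ consist of those for which $h$ is at most twice this mean, and put $h_0=\max_{\mathcal G}h$. Then
$$W\ge\frac{W_0}{2g}\ge(Dn)^{-21},\qquad h_0=\mathcal O((Dg)^{-4}),\qquad h_0\le\frac1{Dg}.\tag{20}$$

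**Choice of the cores.** Put $\eta=W^2/D$ and $\alpha=\eta/D$. Call an initial segment, possibly empty, *popular* if at least a fraction $\alpha$ of the paths in $\mathcal G$ begin with it. Define popular final segments in the same way. The core $\gamma^\circ$ is what remains of $\gamma$, possibly nothing, after its longest popular initial segment and its longest popular final segment are removed.

**Variance at time $s$.** We divide the pairs in (18) into five classes, which together cover all pairs. Here $k$ is the number of ears of $\gamma$ contained in $\gamma'$. In the first three classes we use the second form of (19).

*(a) $\ell\ge n/2$.* Summing over all sets of ears gives at most $e^{h_0}z^{n/2}/W$. This is $\mathcal O(1/D)$ by (14) and (20).

*(b) $\ell<n/2$ and $k\ge2$.* Fix $\gamma$ and single out a longest ear of $\gamma'$. Its length $m$ exceeds $n/(2k)$. The other ears contribute at most $h_0^{k-1}/(k-1)!$.

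Each end of the longest ear is joined, by a possibly empty stretch of common edges, to $u$, to $v$, or to an end of another ear. The two stretches are disjoint subpaths of $\gamma$. Each is specified by one of at most $2k$ starting points, a direction and a length. The sum of $z^\ell$ over the positions of the two ends is therefore at most $(4k/(1-z))^2$.

These positions determine $\ell$, and hence $m$. If $k\le25$, then $m\ge g/100$, and by (15) the longest ear contributes at most $(2k)^{20}W_0$. If $k>25$, then (15) gives the same bound with an extra factor $(Dg)^{20}$, and $(Dg)^{20}h_0^{k-1}\le h_0$ by (20). The total for this class is at most
$$\frac{W_0}{W}\,h_0\sum_{k\ge2}\frac{(8kg)^2(2k)^{20}}{(k-1)!}=\mathcal O(g^3h_0)=\mathcal O(1/D).$$

In the remaining classes $\ell<n/2$ and $k=1$. Then $\gamma\cap\gamma'$ consists of a common initial segment of length $i$ and a common final segment of length $j$, and the ear has length $n-i-j>n/2$.

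*(c) $\max(i,j)\ge g/2$.* Given $\gamma$, $i$ and $j$, the ear contributes at most $2^{20}W_0$. Summing $z^{i+j}$ and dividing by $W$ gives $\mathcal O(g^3z^{g/2})=\mathcal O(1/D)$.

*(d) $i,j<g/2$ and $y^\ell\le\eta$.* The symmetric difference of the two paths is a cycle $C$, which we orient along $\gamma$. Both common segments are short, so they are determined by their ends. The pair $(\gamma,\gamma')$ is thus determined by $C$ and its two branching vertices, and $w(\gamma\cup\gamma')\le\eta\,w(C)$. By the third form of (19), the total is at most
$$\eta W^{-2}\sum_C|C|^2w(C)\le1/D.$$

*(e) $y^\ell>\eta$.* By the first form of (19), each term is at most $1/(\eta|\mathcal G|^2)$. Since the cores share an edge, either $\gamma'$ begins with the shortest unpopular initial segment of $\gamma$, or it ends with the shortest unpopular final segment of $\gamma$. There are at most $2\alpha|\mathcal G|^2$ such pairs, so the total is at most $2\alpha/\eta=2/D$.

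Altogether, $\mathbb E_s|X-1|^2=\mathcal O(1/D)$.

**Gauge invariance and the equilibrium mean.** Group the paths of $\mathcal G$ according to the pair $\pi$ of segments removed from them. Write $X=\sum_\pi X_\pi$ accordingly, and put
$$S=\sum_\pi|X_\pi|\ge|X|.$$
Chebyshev's inequality gives $\mathbb P_s(S<\frac12)=\mathcal O(1/D)$.

Within a group the removed edges are the same. So $|X_\pi|$ is a constant, at most $e^{sn}/|\mathcal G|$, multiplied by $|\sum e^{i\Phi_\gamma}|$, the sum being over the group. A gauge transformation multiplies all terms of that sum by the same phase. Hence $S$ is gauge invariant.

By orthogonality, $\langle|X_\pi|^2\rangle\le z^n/W$. There are at most $1/\alpha$ popular initial segments of each length, and likewise for final segments, so there are at most $(n+1)^2/\alpha^2$ groups. Since $\alpha\ge(Dn)^{-44}$, equations (14) and (20) give
$$\langle S\rangle\le\frac{(n+1)^2}{\alpha^2}\Big(\frac{z^n}{W}\Big)^{1/2}\le(Dn)^{2+88+11-500}\le\frac1D.$$
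This establishes (13) and completes the proof of Theorem 3.

## 4. Conclusions

For the UME, gauge invariance reduces the mixing time of the Brownian motion from $\log N$ to $\frac12\log N$. Starting from zero flux, the traces of the magnetic Hashimoto matrix asymptotically account for the whole distance of the fluxes from equilibrium. On an arbitrary graph, the mixing time of the fluxes is given by the cycle generating function (3), up to an additive error $\mathcal O(g^{-1}\log g)$. Equivalently, angular synchronisation with wrapped Gaussian noise becomes detectable, to this accuracy, when the expected number of cycles in bond percolation with parameter $e^{-2s}$ becomes of order one.

Two points remain open. First, we do not know whether the factor $\log g$ in (9) is needed. Because of it, the lower bound is void when $gs_*$ is smaller than a constant times $\log g$, as can happen for heavily subdivided graphs. Second, we have proved that the spectrum mixes as slowly as the fluxes only under the hypotheses of Theorem 2. It would be interesting to decide whether this holds on all regular graphs.
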